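# A Uniqueness Theory for Q-Learning Equilibria in Large Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which large random two-player games have the unique fixed point phase that statistical physics predicts for Q-learning. Each player has $n$ actions, and the payoffs are Gaussian with correlation $\Gamma$. Galla and Farmer (2013) and later work predict a unique fixed point up to inverse temperatures of order $\sqrt n$, while existing sufficient conditions stop at order $1/\sqrt{\log n}$. We prove that such a phase exists if and only if $\Gamma<0$. The main tool is a uniform bound showing that, under any negative correlation, two players who favor their better actions cannot both concentrate on a small set. The same bound shows that every Nash equilibrium has support of linear size. For $\Gamma>0$, we show that uniqueness and global convergence share the sharp threshold $(\sqrt{1+\Gamma}-\sqrt\Gamma)\sqrt{2\log n}$.

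## 1 Introduction

When several agents learn at once, the outcome can depend on how they are initialized. The standard remedy is exploration. If Q-learning agents sample their actions from a softmax at high enough temperature, then learning has a single fixed point, the logit quantal response equilibrium (QRE) of McKelvey and Palfrey (1995). Exploration is costly, so we would like to know how much of it a typical game requires.

Galla and Farmer (2013) posed this question for games with $n$ actions per player and random payoffs of correlation $\Gamma$. Their phase diagram has a region with a unique fixed point, a region with many, and a chaotic region. With payoffs of unit variance, the first region extends to inverse temperatures $\lambda$ of order $\sqrt n$. Sanders et al. (2018) and Chan et al. (2024) extend the prediction to many players and to coordination games. These works use simulations and non-rigorous generating functional calculations, which follow a typical trajectory from a spread-out initial strategy. They do not exclude fixed points elsewhere in the simplex.

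The rigorous theory is far from this prediction. Outside the zero-sum case, it relies on contraction or monotonicity conditions that are inherited by every subgame. For any $\Gamma>-1$, a random game contains $2\times2$ coordination subgames with payoffs of order $\sqrt{\log n}$. Such conditions therefore cannot go beyond $\lambda=O(1/\sqrt{\log n})$.

In this work, we control all pairs of strategies at once and show that the answer depends on the sign of $\Gamma$. For every $\Gamma<0$, the equilibrium is unique up to $\lambda=c(\Gamma)\sqrt n$, which is the predicted order. For $\Gamma\ge0$, uniqueness fails at that order, however small the constant. For $\Gamma>0$ we find the exact threshold, which is of order $\sqrt{\log n}$. Below it, Q-learning converges from every initialization. Above it, there are polynomially many attracting fixed points.

## 2 Related Work

Leonardos et al. (2021) prove that Q-learning converges to a unique QRE at every positive temperature in zero-sum games, which covers $\Gamma=-1$. Melo (2022) and Hussain et al. (2023) give uniqueness and convergence conditions for general games through monotonicity. Leonte et al. (2025) study many agents on a random network. In our setting it is the number of actions that grows, and the regularized game is far from monotone.

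For Nash equilibria, Rinott and Scarsini (2000) show that the number of *pure* equilibria tends to zero, to a Poisson$(1)$ variable, or to infinity, according to whether $\Gamma$ is negative, zero or positive. Our Theorem 1 extends their first case to all supports of sublinear size. Jonasson (2004) proves that supports are linear in the zero-sum case. For $\Gamma=0$, Bárány et al. (2007) show that equilibria with at most two actions per player exist with high probability. Berg and Weigt (1999) and McLennan and Berg (2005) study the number of mixed equilibria.

Our uniform bounds use the Gaussian minimax theorem (Gordon 1985; Thrampoulidis et al. 2015). We apply it with a complexity term that depends on the vector being tested, as Zhou et al. (2022) do for generalization bounds. Lemma 1 is a two-sided analogue, for sorted sums, of their bound for Lipschitz losses. Our complexity term is a variant of the sorted $\ell_1$ norm (see Bellec et al. 2018). The nested first moment bounds in Appendix C are those of the generalized random energy model (Derrida 1985).

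## 3 Problem Formulation

**Random games.** The pairs $(A_{ij},B_{ij})$, $i,j\in[n]$, are i.i.d. centered Gaussian vectors with unit variances and correlation $\Gamma\in[-1,1]$. Under mixed strategies $x,y$ in the simplex $\Delta_n$, the row player receives $x^\top Ay$ and the column player receives $x^\top By$. We fix $\Gamma$ and write "with high probability" for probability tending to one as $n\to\infty$.

**Q-learning.** Let $\mathrm{sm}(u)_i=e^{u_i}/\sum_je^{u_j}$. At inverse temperature $\lambda>0$, the players hold values $Q_t,R_t\in\mathbb R^n$ and play $x_t=\mathrm{sm}(\lambda Q_t)$ and $y_t=\mathrm{sm}(\lambda R_t)$. We study the expected-payoff dynamics used in the works above. With step size $\alpha\in(0,1]$, they are

$$Q_{t+\alpha}=(1-\alpha)Q_t+\alpha Ay_t,\qquad R_{t+\alpha}=(1-\alpha)R_t+\alpha B^\top x_t .$$

The continuous-time version (Sato and Crutchfield 2003) is $\dot Q=Ay-Q$, $\dot R=B^\top x-R$. Our statements about Q-learning hold simultaneously in continuous time and for all $\alpha\in(0,1]$. The fixed points correspond to the QREs, that is, to the solutions of

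$$x=\mathrm{sm}(\lambda Ay),\qquad y=\mathrm{sm}(\lambda B^\top x).$$

At least one exists by Brouwer's theorem.

## 4 Delocalization Theory

The main obstacle to uniqueness is a pair of concentrated strategies that sustain each other. We exclude such pairs using only the order in which the players rank their actions.

**Definition 1.** A pair $(x,y)\in\Delta_n^2$ is *monotone* if $(Ay)_i>(Ay)_{i'}$ implies $x_i\ge x_{i'}$, and $(B^\top x)_j>(B^\top x)_{j'}$ implies $y_j\ge y_{j'}$.

All QREs and all Nash equilibria are monotone. The following result is proved in Appendix C.

**Theorem 1.** *For every $\Gamma\in(-1,0)$ there is a constant $C$ such that, with high probability, every monotone pair satisfies*
$$\min\{\|x\|_2,\|y\|_2\}\le C/\sqrt n .$$

**Remark 1.** The minimum cannot be replaced by a maximum, because the uniform strategy and a pure best response to it form a monotone pair. The conclusion fails for $\Gamma\ge0$ because of pure Nash equilibria.

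### 4.1 Gaussian Comparison for Sorted Payoffs

Let $T_r(z)$ be the sum of the $r$ largest entries of $z$, and let $N_r(z)=\max_{|I|=r}\|z_I\|_2$. For $G\sim\mathcal N(0,I_n)$, put

$$\tau_r=\mathbb E\,T_r(G),\qquad h_r=\sqrt{2\log(en/r)},\qquad \sigma(y,y')^2=\|y\|_2^2+\|y'\|_2^2+2\Gamma\langle y,y'\rangle .$$

We measure the complexity of a vector by the norm

$$\|z\|_*=\min\Big\{|a|\,h_1\sqrt n+\sum_{I\ne\emptyset}|a_I|\,|I|\,h_{|I|}\ :\ z=a\mathbf 1+\sum_{I\ne\emptyset}a_I\mathbf 1_I\Big\}.$$

The next two lemmas are proved in Appendix B. By symmetry, they also hold with the players exchanged, that is, with $(B^\top,A^\top)$ in place of $(A,B)$.

**Lemma 1.** *Let $\Gamma\in[-1,1]$. With high probability, for all $r\in[n]$, both choices $F\in\{T_r/\sqrt r,\ N_r\}$, and all $y,y'\in\mathbb R^n$,*
$$\big|F(Ay+By')-\sigma(y,y')\,\mathbb EF(G)\big|\le9\,(\|y\|_*+\|y'\|_*).$$

**Lemma 2.** *Suppose the event of Lemma 1 holds, and let $\|Y\|_2=1$. Let $\chi$ be the indicator of $r$ largest entries of $AY$, or minus the indicator of $r$ smallest entries. Then for all $g\in\mathbb R^n$ and $s>0$,*
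$$\langle\chi,Bg\rangle\le\tau_r\Big(\Gamma\langle Y,g\rangle+\frac s2\|g\|_2^2\Big)+18\sqrt r\Big(\frac{\|Y\|_*}s+\|g\|_*\Big).$$

When $\Gamma<0$, Lemma 2 says that a large set of good replies to $Y$ lowers the payoff of the actions that $Y$ uses. This handles the diffuse part of a strategy. The concentrated part is handled by a first moment bound applied on several scales at once.

## 5 Applications

### 5.1 Uniqueness in Competitive Games

**Theorem 2.** *For every $\Gamma\in(-1,0)$ there is a constant $c>0$ such that, with high probability, the QRE is unique for every $\lambda\le c\sqrt n$.*

The proof is in Appendix D. Starting from Theorem 1, we show that every QRE is nearly uniform outside a small set of actions. On that set the softmax may be steep, so a contraction argument is not available. Negative correlation takes its place: extra weight on these actions makes the opponent respond in a way that lowers their payoffs.

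### 5.2 Supports of Nash Equilibria

The game is almost surely nondegenerate, so the two supports of a Nash equilibrium have the same size. Since $|\mathrm{supp}(x)|\ge\|x\|_2^{-2}$, Theorem 1 gives the following.

**Corollary 1.** *For every $\Gamma\in(-1,0)$ there is a constant $c>0$ such that, with high probability, both players use at least $cn$ actions in every Nash equilibrium.*

Enumerating all supports in order of size therefore takes exponential time under any fixed negative correlation. At $\Gamma=0$ it takes polynomial time with high probability (Bárány et al. 2007).

## 6 A Sharp Threshold for Global Convergence

Let $\Gamma_+=\max\{\Gamma,0\}$ and

$$\lambda_*=\big(\sqrt{1+\Gamma_+}-\sqrt{\Gamma_+}\big)\sqrt{2\log n}.$$

The next two results are proved in Appendix E.

**Theorem 3.** *Let $\Gamma\in[-1,1]$ and $\epsilon\in(0,1)$. With high probability, for every $\lambda\le(1-\epsilon)\lambda_*$, the QRE is unique and Q-learning converges to it from every initialization.*

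**Theorem 4.** *(a) Let $\Gamma\in(0,1]$ and $\epsilon>0$. There is $c>0$ such that, with high probability, Q-learning has at least $n^c$ attracting fixed points for every $\lambda\ge(1+\epsilon)\lambda_*$.*

*(b) Let $\Gamma=0$. With probability at least $1-2/e-o(1)$, Q-learning has at least two attracting fixed points for every $\lambda\ge2\log^2n$.*

Combining Theorems 2 and 4 with the known zero-sum case gives our characterization.

**Corollary 2.** *There is a constant $\beta>0$ for which the QRE at $\lambda=\beta\sqrt n$ is unique with high probability if and only if $\Gamma<0$.*

**Remark 2.** The fixed points in Theorem 4 are nearly pure. They show that the critical exploration rate of Chan et al. (2024) does not guarantee uniqueness in two-player coordination games. They do not contradict its use as a description of trajectories started from spread-out strategies.

## 7 Discussion

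We have identified the correlations for which a unique fixed point phase exists at the scale $\sqrt n$, and the exact threshold under positive correlation. Three questions are not settled here. First, the constant in Theorem 2 is not explicit, and we neither identify it with the Galla–Farmer stability boundary nor prove a matching upper bound. Second, for $\Gamma<0$ and $\lambda$ between $\sqrt{2\log n}$ and $c\sqrt n$, we prove uniqueness of the fixed point but not convergence to it. Third, at $\Gamma=0$ there is a polylogarithmic gap between Theorems 3 and 4.

## A Organization of the Appendices

Appendix B collects the Gaussian estimates. Appendix C proves Theorem 1, and Appendix D proves Theorem 2. Appendix E proves Theorems 3 and 4 and does not depend on Appendices C and D.

## B Preliminaries

**Notation.** We write $L=\log n$, and $\|\cdot\|$ for the Euclidean or operator norm. The vector $z_I$ agrees with $z$ on $I$ and vanishes elsewhere. Positive constants $c,C$ may change from line to line, and depend only on $\Gamma$ unless stated otherwise.

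**Order statistics.** The sequence $h_r$ decreases and $\sqrt r\,h_r$ increases. We have $\binom nr\le e^{rh_r^2/2}$ and $\sum_{i\le r}h_i^2\le2rh_r^2$. We use these standard facts:

- $0\le\tau_r\le rh_r$, $\ \tau_n=0$, and $\mathbb EN_r(G)\le2\sqrt r\,h_r$;
- $\tau_r\ge c\,rh_r$ for $r\le n/2$;
- $\tau_r/(rh_r)\to1$ as $r/n\to0$.

**The complexity norm.** From the definition, $h_1\|z\|\le\|z\|_*\le h_1\|z\|_1$. If $z_1\ge\dots\ge z_n\ge z_{n+1}=0$, then

$$\|z\|_*\le\sum_r(z_r-z_{r+1})\,rh_r\le\sum_iz_ih_i.\tag{1}$$

Applying (1) and Cauchy–Schwarz to the positive and negative parts gives

$$\|z\|_*\le2\sqrt r\,h_r\|z\|\quad\text{for $r$-sparse } z.\tag{2}$$

**Gaussian comparison.** Let $Z$ be a standard Gaussian matrix and let $G,H$ be independent standard Gaussian vectors. Let $F(z)=\max_{u\in\mathcal U}\langle u,z\rangle$, where $\mathcal U$ is a compact set of unit vectors. For $\psi$ continuous on a compact set $\mathcal V$, put

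$$P(v)=F(Zv)+\psi(v),\qquad\tilde P(v)=\|v\|F(G)+\langle H,v\rangle+\psi(v).$$

Then for every $a\in\mathbb R$,

$$\Pr(\min_{\mathcal V}P<a)\le2\Pr(\min_{\mathcal V}\tilde P\le a),\qquad\Pr(\max_{\mathcal V}P>a)\le2\Pr(\max_{\mathcal V}\tilde P\ge a).\tag{3}$$

The first inequality is the Gaussian minimax theorem. The second follows from Slepian's inequality for the same pair of processes.

**Proof of Lemma 1.** We can write $Ay+By'=Zv$, where $Z$ is an $n\times2n$ standard Gaussian matrix and $v=(y+\Gamma y',\sqrt{1-\Gamma^2}\,y')$. Then $\|v\|=\sigma(y,y')$. By homogeneity, it suffices to consider $\mathcal V=\{(v_1,v_2):\|v_1\|_*,\|v_2\|_*\le1\}$, on which $\|v\|\le\sqrt2/h_1$.

Take $\psi(v)=-\|v\|\,\mathbb EF(G)$. By Gaussian concentration, the following hold with probability $1-O(n^{-3})$: first, $|F(G)-\mathbb EF(G)|\le2h_1$; second, each half $H'$ of $H$ satisfies

$$|\langle H',\mathbf 1\rangle|\le3h_1\sqrt n,\qquad T_r(\pm H')\le rh_r+2\sqrt r\,h_1\le3rh_r\quad\text{for all }r.$$

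On this event $|\tilde P|\le2\sqrt2+6<9$ on $\mathcal V$. Apply (3) and a union bound over the $2n$ functions $F$. ∎

**Proof of Lemma 2.** For a set of largest entries, $s\langle\chi,Bg\rangle\le T_r(AY+sBg)-T_r(AY)$. Apply Lemma 1 to both terms, and use $\sigma(Y,sg)\le1+s\Gamma\langle Y,g\rangle+s^2\|g\|^2/2$. For a set of smallest entries, replace $(Y,g)$ by $(-Y,-g)$. ∎

We also need a bound on submatrices with a sharp leading constant. For matrices, $\sigma$ is defined with the Frobenius inner product.

**Lemma 3.** *Let $|\Gamma|<1$. With high probability, for all $r,q\ge1$ and all matrices $U,U'$ of rank at most $q$ supported on a common $r\times r$ submatrix,*
$$\langle U,A\rangle+\langle U',B\rangle\le\big(\sqrt{2r}\,h_r+C\sqrt{qr}\big)\,\sigma(U,U').$$

*Proof.* Fix $r$, $q$ and the submatrix, and take the supremum of the left side over $\sigma(U,U')\le1$. Such matrices have nuclear norm at most $\sqrt{q/(1-|\Gamma|)}$, so the supremum has mean at most $C\sqrt{qr}$. It exceeds its mean by $\sqrt{2r}\,h_r+\sqrt{2qr}$ with probability at most $\exp(-rh_r^2-2rh_r-q)$. There are at most $e^{rh_r^2}$ submatrices. Finally, $\sum_{r,q}e^{-2rh_r-q}\to0$ because $rh_r\ge\sqrt r\,h_1$. ∎

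**Layers.** Given a monotone pair, let $X=x/\|x\|$ and $Y=y/\|y\|$. Relabel the rows so that $X$ and $AY$ are both nonincreasing, and the columns so that $Y$ and $B^\top X$ are. The events above are invariant under relabeling. With $m_X=X_{\lfloor n/2\rfloor+1}$, we can write

$$X=m_X\mathbf 1+\sum_\chi a_\chi\,\chi,\qquad a_\chi\ge0.$$

Each *layer* $\chi$ is the indicator of the first $r_\chi$ rows (a top layer) or minus the indicator of the last $r_\chi$ rows (a bottom layer), where $r_\chi\le n/2$. Lemma 2 applies to every layer. The coefficients of the bottom layers sum to at most $m_X$, and $m_X\le\min\{2\|X\|_1/n,\sqrt{2/n}\}$.

The *cost* of a layer is $a_\chi r_\chi h_{r_\chi}$, and $w(X)$ is the total cost. Thus

$$\|X\|_*\le w(X)+h_1m_X\sqrt n,\qquad h_1\|X-m_X\mathbf 1\|\le w(X),\qquad\|X-m_X\mathbf 1\|_1\le w(X).\tag{4}$$

The same definitions apply to $Y$.

**Lemma 4.** *If $\|X\|_1=o(\sqrt n)$, then $m_X\sqrt n=o(1)$, $\ (1-o(1))h_1\le w(X)=o(\sqrt n)$, and eventually $\|X\|_*\le2w(X)$.*

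*Proof.* Let $r=\lceil\|X\|_1^2\rceil=o(n)$. By (1), the top layers cost at most $\sum_iX_ih_i\le\sqrt{2r}\,h_r+h_r\|X\|_1=o(\sqrt n)$. The bottom layers cost at most $m_Xnh_n=o(\sqrt n)$. The other claims follow from (4) and the bound on $m_X$. ∎

## C Proof of Theorem 1

Let $\gamma=-\Gamma$. We show that the events of Lemmas 1 and 3 imply the conclusion. If not, there is a sequence of games satisfying these events, with monotone pairs for which $\|X\|_1=1/\|x\|$ and $\|Y\|_1=1/\|y\|$ are both $o(\sqrt n)$.

We will choose a small constant $\eta\in(0,1)$ and then a large integer $D\ge\eta^{-2}$. Terms $o(\cdot)$ and $O(\cdot)$ may depend on both. Constants $C_\eta$ depend on $\eta$ and $\Gamma$ but not on $D$.

**Step 1: splitting the strategies.** Let $W=w(X)+w(Y)$. Let $k$ be the least integer with $\sqrt k\,h_k\ge W$, and put $h=h_k$ and $K=Dk$. By Lemma 4,

$$k=o(n),\qquad h\to\infty,\qquad h_K\sim h,\qquad W\le\sqrt k\,h\le2W,\qquad\|X\|_*,\|Y\|_*\le2W .$$

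Write $X=m_X\mathbf 1+X^c+X^d$. The *core* $X^c$ consists of the top layers of size at most $K$, and $X^d$ consists of all other layers. Then $0\le X^c\le X$, and

$$\sum_{\chi\text{ in }X^d}a_\chi\sqrt{r_\chi}\le\frac{w(X)}{\sqrt K\,h_K}+m_X\sqrt K\le\frac2{\sqrt D}.\tag{5}$$

The left side also bounds $\|X^d\|$, so $\frac12\le\|X^c\|^2\le1$ for large $D$. Split $Y$ in the same way, and let $z=X^c+Y^c\in\mathbb R^K$. This vector is nonincreasing, and $\|z\|_1\le W/h_K\le2\sqrt k$.

Let $W^d$ be the total cost of the layers in $X^d$ and $Y^d$. By (1), the core layers cost at most $\sum_iz_ih_i$. For $i\le k$ we have $h_i-h\le\log(k/i)/h$, and $\sum_{i\le k}\log^2(k/i)\le2k$. Hence

$$h\|z\|_1+W^d\ge(1-o(1))W.\tag{6}$$

**Step 2: the core actions have high payoffs.** Let $K'=\lceil Kh\rceil$. Then $K'/K\to\infty$, $K'=o(n)$ and $h_{K'}\sim h$. Lemma 1 gives $T_{K'}(AY)\ge(1-o(1))K'h$ and $T_K(AY)=O(Kh)$. For every $i\le K$, therefore,

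$$(AY)_i\ge\frac{T_{K'}(AY)-T_K(AY)}{K'-K}\ge(1-o(1))h.\tag{7}$$

The same bound holds for $(B^\top X)_j$ with $j\le K$.

**Step 3: test vectors.** Summing two geometric series gives

$$\sum_{p\ge0}\ \sum_i\min\{2^{-p}/k,\ 2^pz_i^2\}\le\sum_i4z_i/\sqrt k\le8 .$$

So there is $M=2^p$ with $0\le p<\lceil\eta^{-2}\rceil$ such that $\sum_i\min\{1/k,M^2z_i^2\}\le8\eta^2M$.

For $i\le K$, define $\rho_i$ by rounding $\min\{k^{-1/2},\,Mz_i+k^{-1/2}/D\}$ up to the nearest number of the form $2^{-p}k^{-1/2}$. The vector $\rho$ is positive and nonincreasing, and it takes at most $1+\log_2D$ values. It satisfies

$$\|\rho\|_1\le6M\sqrt k,\qquad\|\rho\|^2\le72\eta^2M,\qquad\rho_i\ge Mz_i\ \text{ whenever }\rho_i<k^{-1/2}.\tag{8}$$

Set $f=\rho+\eta X^c$ and $g=\rho+\eta Y^c$, extended by zero outside $[K]$. By (1) and (8), we have $\|f\|,\|g\|\le C_\eta$ and $\|f\|_*,\|g\|_*\le C_\eta W$. By (7),

$$\langle f,AY\rangle+\langle X,Bg\rangle\ge h\big(2\|\rho\|_1+\eta\|z\|_1\big)-o(W).\tag{9}$$

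We now bound the left side from above.

**Step 4: the contribution of the cores.** Let $U=f(Y^c)^\top$ and $U'=X^cg^\top$. Let $\rho^{(1)}>\rho^{(2)}>\cdots$ be the values of $\rho$, and let $K_p$ be the number of indices with $\rho_i\ge\rho^{(p)}$, with $K_0=0$. On the shell $[K_p]^2\setminus[K_{p-1}]^2$ we have $\min\{\rho_i,\rho_j\}=\rho^{(p)}$.

Let $U_p,U'_p$ be the restrictions of $U,U'$ to this shell. Each has rank at most two. Put $s_p=\sigma(U_p,U_p')$ and $\zeta_p=(\langle U_p,A\rangle+\langle U_p',B\rangle)/s_p$. If $s_p=0$, both matrices vanish; we then set $\zeta_p=0$ and omit the term. Applying Lemma 3 to $\sum_{q\le p}\zeta_q(U_q,U_q')/s_q$ gives

$$\sum_{q\le p}\zeta_q^2\le\big(\sqrt{2K_p}\,h_{K_p}+O(\sqrt k)\big)^2\le2K_ph^2+O(kh),$$

where we used $rh_r^2=rh^2+2r\log(k/r)\le rh^2+k$. Summation by parts yields $\sum_p\rho^{(p)}\zeta_p^2\le2h^2\|\rho\|_1+O(\sqrt k\,h)$. Since $s_p\zeta_p\le hs_p^2/(2\rho^{(p)})+\rho^{(p)}\zeta_p^2/(2h)$, we obtain

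$$\langle U,A\rangle+\langle U',B\rangle\le h\sum_{i,j\le K}\frac{U_{ij}^2+U_{ij}'^2-2\gamma U_{ij}U'_{ij}}{2\min\{\rho_i,\rho_j\}}+h\|\rho\|_1+o(W).\tag{10}$$

For the squared terms, use

$$\frac1{\min\{\rho_i,\rho_j\}}\le\frac1{\rho_i}+\frac{\mathbf 1\{\rho_j<k^{-1/2}\}}{\rho_j}.$$

By (8), $\sum_i(X^c_i)^2/\rho_i\le3\sqrt k$ and $\|f\|^2\le C\eta^2M$. Hence

$$\sum_{i,j}\frac{U_{ij}^2}{\min\{\rho_i,\rho_j\}}\le\sum_i\frac{f_i^2}{\rho_i}+\frac{\|f\|^2\|Y^c\|_1}M\le\|\rho\|_1+2\eta\|X^c\|_1+C\eta^2\sqrt k .$$

The same bound holds for $U'$, with $X^c$ and $Y^c$ exchanged.

For the cross term, $f_i\ge\rho_i$ and $g_j\ge\eta Y_j^c$ give

$$\sum_{i,j}\frac{U_{ij}U'_{ij}}{\min\{\rho_i,\rho_j\}}\ge\eta\|X^c\|_1\|Y^c\|^2\ge\frac\eta2\|X^c\|_1 .$$

By symmetry this sum is also at least $\frac\eta2\|Y^c\|_1$, and so it is at least $\frac\eta4\|z\|_1$. Substituting into (10),

$$\langle f,AY^c\rangle+\langle X^c,Bg\rangle\le h\big(2\|\rho\|_1+\eta\|z\|_1\big)-\frac{\gamma\eta}4h\|z\|_1+C\eta^2W+o(W).\tag{11}$$

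**Step 5: the remaining terms.** Lemma 1 with $r=n$ gives $m_X\langle\mathbf 1,Bg\rangle\le9m_X\sqrt n\,\|g\|_*=o(W)$. Likewise $m_Y\langle f,A\mathbf 1\rangle\le o(W)$.

We have $\langle Y,g\rangle\ge\eta/2$. Lemma 2 with $s=\gamma\eta/(2\|g\|^2)$ shows that each layer of $X$ of size $r$ satisfies

$$\langle\chi,Bg\rangle\le-\frac{\gamma\eta}4\tau_r+C_\eta\sqrt r\,W .$$

Sum over the layers of $X^d$ using (5) and $\tau_r\ge c\,rh_r$, and do the same for $Y^d$. This gives

$$\langle f,AY^d\rangle+\langle X^d,Bg\rangle\le-c\eta W^d+C_\eta W/\sqrt D.\tag{12}$$

Combining (9), (11), (12) and (6), and dividing by $W$,

$$0\le-c\eta+C\eta^2+C_\eta/\sqrt D+o(1).$$

This is false if $\eta$ is small enough and $D$ is then large enough. ∎

## D Proof of Theorem 2

Throughout this appendix we consider a sequence of games with $n\to\infty$ that satisfy the conclusions of Lemma 1 and Theorem 1, and inverse temperatures with $\beta=\lambda/\sqrt n\to0$. It suffices to show that the QRE is eventually unique along every such sequence.

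Lemma 1 and (2) imply that, for $|I|\le r$ and $r$-sparse $z$,

$$\|A\|\le C\sqrt n,\qquad\|(Az)_I\|\le C\sqrt r\,h_r\|z\|,\qquad\|(A\mathbf 1)_I\|\le C\sqrt r\,h_r\sqrt n.\tag{13}$$

We interpret $\sqrt r\,h_r$ as $0$ when $r=0$. The same bounds hold for $B$ and for the transposes. If $r=o(n)$, applying Lemma 1 to $\|Az\pm Bz\|$ and polarizing gives

$$\langle Az,Bz\rangle=(\Gamma+o(1))\,n\|z\|^2,\tag{14}$$

and likewise for the transposes.

For a QRE $(x,y)$, let $u=\lambda Ay$, $v=\lambda B^\top x$ and $\kappa=\lambda\max\{\|x\|,\|y\|\}\ge\beta$. Its *outliers* are the sets $I=\{i:|u_i|>\sqrt\kappa\}$ and $J=\{j:|v_j|>\sqrt\kappa\}$.

**Lemma 5.** *If $\kappa\to0$, then $r=\max\{|I|,|J|\}$ satisfies $\sqrt r\,h_r=o(\kappa\sqrt n)$, and*
$$\|y\|_*\le2h_1/\sqrt n+C\kappa+o(\kappa\sqrt n)\,\|y\|.$$

*Proof.* We have $\|v\|\le C\kappa\sqrt n$ and $y_j=\mu e^{v_j}$, where $\mu\le2/n$ by Jensen's inequality. Write $y=\mu\mathbf 1+y'+y''$, with $y'$ supported off $J$ and $y''$ supported on $J$. Then $\|y'\|\le2\mu\|v\|\le C\kappa/\sqrt n$ and $\|y''\|\le3\|y\|$. By (13) and $\lambda\le\kappa\sqrt n$,

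$$\sqrt{\kappa|I|}\le\|u_I\|\le C\kappa\sqrt r\,h_r+C\kappa^2\sqrt n .$$

The same holds for $J$, so $\sqrt r\le C\sqrt\kappa\,h_r\sqrt r+C\kappa^{3/2}\sqrt n$. If $r\ge\kappa^3n$, then $\sqrt\kappa\,h_r\to0$. In either case $r\le C\kappa^3n$, which proves the first claim. The second follows by applying (2) to $y'$ and $y''$. ∎

**Lemma 6.** *Along any sequence of QREs, $\kappa=O(\beta)$.*

*Proof.* Suppose not. By Theorem 1 and symmetry, we may pass to a subsequence with $\|x\|\le C/\sqrt n$ and $\sqrt n\|y\|\to\infty$. Then $\kappa=\lambda\|y\|$ and $\|Y\|_1=o(\sqrt n)$. By Lemma 4, $h_1\le\|Y\|_*=o(\sqrt n)$.

We first bound $w(X)$ from above. Lemma 2 with $g=Y$ and $s=|\Gamma|$ gives $\langle\chi,BY\rangle\le-c\,rh_r$ for each layer of $X$ whose size satisfies $\sqrt r\,h_r\ge C'\|Y\|_*$, where $C'$ is a large constant. The other layers have size at most some $r_0$ with $\sqrt{r_0}\,h_{r_0}\le C'\|Y\|_*$. They sum to a $2r_0$-sparse vector $X'$ with $\|X'\|\le\|X-m_X\mathbf 1\|\le3$, and their cost is at most $C\|Y\|_*$ by (1). Lemma 1 gives $\langle X'+m_X\mathbf 1,BY\rangle\le C\|Y\|_*$. Hence

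$$\langle X,BY\rangle\le-c\,w(X)+C\|Y\|_* .$$

Since $Y$ and $B^\top X$ are ordered alike, Chebyshev's sum inequality and Lemma 1 give

$$\langle X,BY\rangle\ge\frac{\|Y\|_1}n\langle\mathbf 1,B^\top X\rangle\ge-o(1)\|X\|_* .$$

By (4), $\|X\|_*\le w(X)+2\|Y\|_*$. We conclude that $w(X)\le C\|Y\|_*=o(\sqrt n)$.

Next we bound $w(X)$ from below. Since $\|X\|_1\ge c\sqrt n$, the last bound in (4) forces $m_X\ge c/\sqrt n$. Lemma 1 gives $\max_r|T_r(AY)-\tau_r|=o(n)$. As $T_r$ is concave in $r$, the quantiles of $AY$ converge to the standard Gaussian quantiles. In particular, the first $\lfloor n/4\rfloor$ entries of $AY$ eventually exceed the median entry by at least $1/2$. For these entries $X_i\ge m_Xe^{\kappa/2}$, so

$$w(X)\ge\|X-m_X\mathbf 1\|_1\ge c\kappa\sqrt n .$$

Thus $\kappa\sqrt n\le C\|Y\|_*$, and in particular $\kappa\to0$. Dividing the bound of Lemma 5 by $\|y\|$ gives $\|Y\|_*\le o(h_1)+o(\kappa\sqrt n)=o(\|Y\|_*)$, a contradiction. ∎

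**Proof of Theorem 2.** Suppose that $(x,y)$ and $(\tilde x,\tilde y)$ are distinct QREs along a subsequence. Let $I$ and $J$ now be the unions of their outlier sets, and let $r=\max\{|I|,|J|\}$. By Lemmas 5 and 6,

$$\sqrt r\,h_r=o(\lambda),\qquad\text{and hence}\qquad\sqrt{r/n}=o(\beta).\tag{15}$$

The mass of $x$ on $I$ is at most $\sqrt r\|x\|=o(1)$, and $u_i=o(1)$ uniformly off $I$. So $x_i=(1+o(1))/n$ uniformly off $I$. The corresponding statement holds for the other three strategies.

Put $\xi=n(x-\tilde x)$, $\zeta=n(y-\tilde y)$ and $E=\|\xi\|+\|\zeta\|>0$. For some scalars $\nu,\nu'$, the equilibrium equations give

$$a:=\log x-\log\tilde x=\frac\lambda nA\zeta+\nu\mathbf 1,\qquad b:=\log y-\log\tilde y=\frac\lambda nB^\top\xi+\nu'\mathbf 1 .$$

By the mean value theorem, $\xi_i=d_ia_i$ with $d_i>0$, and $d_i=1+o(1)$ off $I$. We have $\|\frac\lambda nA\zeta\|\le C\beta E$. Splitting the identity $\sum_i\xi_i=0$ over $I$ and its complement gives $|\nu|n\le C\sqrt r\,E+C\beta\sqrt n\,E$. Using (15) and the symmetric argument for $b$,

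$$|\nu|\sqrt n,\ \ |\nu'|\sqrt n,\ \ \|a\|,\ \ \|b\|,\ \ \|\xi_{I^c}\|,\ \ \|\zeta_{J^c}\|\ \le\ C\beta E.\tag{16}$$

It follows that $a=\frac\lambda nA\zeta_J+\nu\mathbf 1+O(\beta^2E)$, where errors are measured in Euclidean norm. By (13) and (15), $\|a_I\|=o(\beta E)$. Since $\xi_{I^c}=a_{I^c}+o(\beta E)$, we get

$$\xi=\xi_I+\frac\lambda nA\zeta_J+\nu\mathbf 1+o(\beta E).$$

Take the inner product with $B\zeta_J$, which has norm at most $C\sqrt n\,E$. By (13)–(16),

$$\langle\xi,B\zeta_J\rangle=\lambda\big(\Gamma\|\zeta_J\|^2+o(E^2)\big).$$

The entries $\zeta_j$ and $b_j$ have the same sign, so

$$0\le\langle\zeta_J,b\rangle=\frac\lambda n\langle\xi,B\zeta_J\rangle+\nu'\langle\zeta_J,\mathbf 1\rangle=\beta^2\big(\Gamma\|\zeta_J\|^2+o(E^2)\big).$$

As $\Gamma<0$, this forces $\|\zeta_J\|=o(E)$. By symmetry, $\|\xi_I\|=o(E)$. Together with (16), these give $E=o(E)$, a contradiction. ∎

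## E Proofs for Section 6

We work on the high-probability event that all payoffs are at most $4\sqrt L$ in absolute value. The number $\ell_*=\lambda_*/\sqrt L\le\sqrt2$ satisfies

$$\frac1{\ell_*}+\frac{\ell_*}2=\sqrt{2+2\Gamma_+},\qquad\frac1{\ell_*}-\frac{\ell_*}2=\sqrt{2\Gamma_+}\ge\Gamma_+\ell_* .$$

In this appendix, constants may also depend on $\epsilon$.

### E.1 Global Convergence

Let $\ell=(1-\epsilon)\ell_*$. By the identities above, we can fix $\delta>0$ so small that $(1-\ell/\sqrt2)^2\ge2\delta$ and

$$\theta:=\frac{1-\delta}\ell+\frac\ell2-\delta>\sqrt{(1+\delta)(2+2\Gamma_++\delta)},\qquad\theta':=\frac{1-\delta}\ell-\frac\ell2-\Gamma_+\ell-\delta>0.\tag{17}$$

In particular, $\ell^2/2\le1-2\delta$.

**Lemma 7.** *Let $\omega_i(p)=\min\{\exp((Ap)_i-\|p\|^2/2),\,n^{1-\delta}\}$. With high probability, for all $p\ge0$ with $\|p\|_1\le\ell\sqrt L$,*
$$\Big|\frac1n\sum_i\omega_i(p)-1\Big|\le n^{-c},\qquad\Big\|\frac1nB^\top\omega(p)-\Gamma p\Big\|_\infty\le n^{-c}.$$

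*Proof.* Fix $p$, and let $\bar B$ be $B$ clipped entrywise to $[-4\sqrt L,4\sqrt L]$. Under the measure with density $\exp((Ap)_i-\|p\|^2/2)$, we have $(Ap)_i\sim\mathcal N(\|p\|^2,\|p\|^2)$ and $B_{ij}\sim\mathcal N(\Gamma p_j,1)$. The cap $n^{1-\delta}$ is active only if $(Ap)_i-\|p\|^2\ge\delta L$, which has probability at most $n^{-\delta^2/4}$ under this measure. Hence

$$\mathbb E\,\omega_i=1+O(n^{-c}),\qquad\mathbb E\,\omega_i\bar B_{ij}=\Gamma p_j+O(n^{-c}).$$

The variables $\omega_i$ and $\omega_i\bar B_{ij}$ are bounded by $4\sqrt L\,n^{1-\delta}$ and have variance at most $16Ln^{1-\delta}$. By Bernstein's inequality, each average over $i$ is within $n^{-\delta/4}$ of its mean, except with probability $2\exp(-cn^{\delta/2}/L)$.

Let $m=\lceil n^{\delta/4}\rceil$. A union bound covers all $j$ and all averages $p'$ of $m$ points from $\{0,\ell\sqrt L\,e_1,\dots,\ell\sqrt L\,e_n\}$, since there are at most $(n+1)^m$ of them.

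For general $p$, we use Maurey's sampling argument and draw the $m$ points independently with mean $p$. By Hoeffding's and Markov's inequalities, some outcome has $\|A(p-p')\|_\infty\le CL^{3/2}/\sqrt m$ and $\|p-p'\|\le C\sqrt{L/m}$. Then $\omega_i(p)/\omega_i(p')=1+O(n^{-c})$ for all $i$, and both estimates transfer to $p$. ∎

Now let $\lambda\le\ell\sqrt L$. Call row $i$ *heavy* against $y\in\Delta_n$ if the cap in $\omega_i(\lambda y)$ is exceeded, that is, if

$$(Ay)_i>(1-\delta)L/\lambda+\lambda\|y\|^2/2.\tag{18}$$

The response $x=\mathrm{sm}(\lambda Ay)$ splits as $x=x^h+(1-\|x^h\|_1)\,\omega/\|\omega\|_1$, where $\omega=\omega(\lambda y)$ and $x^h\ge0$ is supported on the heavy rows. By Lemma 7, entrywise,

$$B^\top x=B^\top x^h+(1-\|x^h\|_1)\,\Gamma\lambda y+O(n^{-c}).\tag{19}$$

Heavy columns are defined symmetrically and satisfy the symmetric formula.

A *complete trajectory* is a bounded solution of the Q-learning dynamics defined for all $t\in\mathbb R$, or for all $t\in\alpha\mathbb Z$ in discrete time. Along it, $Q_t=A\bar y_t$ and $R_t=B^\top\bar x_t$, where $\bar x_t,\bar y_t$ are exponentially weighted averages of the past strategies. For every step size, the times before $t-D$ have total weight at most $e^{1-D}$, and $\|\bar y_t-\bar y_{t'}\|_1\le2|t-t'|$. An action is *heavy at time $t$* if it is heavy against the opponent's average at time $t$.

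**Lemma 8.** *With high probability, for every $\lambda\le\ell\sqrt L$, no action is ever heavy on a complete trajectory.*

*Proof.* We first count the heavy actions. Let $\psi_i(y)=(Ay)_i-h_1\|y\|$. If (18) holds, then

$$(Ay)_i-\sqrt{2L}\,\|y\|>\frac1\lambda\Big[\big(\sqrt L-\lambda\|y\|/\sqrt2\big)^2-\delta L\Big]\ge\delta\sqrt{L/2},$$

so $\psi_i(y)\ge\delta\sqrt L/2$ for large $n$. The map $t\mapsto\psi_i(\bar y_t)$ is $12\sqrt L$-Lipschitz. Thus every row that is heavy within time $\delta/48$ of $t$ has $\psi_i(\bar y_t)\ge\delta\sqrt L/4$. If there are $r$ such rows, Lemma 1 gives $r\delta\sqrt L/4\le9\sqrt r\,h_1$, so $r\le C$. Columns are symmetric. Hence at most $C$ actions are heavy in any time interval of length one.

Suppose some action is heavy at time $0$. Fix $D$ with $4e^{1-D}\le\delta/2$, and let $k_m\ge1$ be the number of actions that are heavy during $[-mD,0]$. Since $k_m$ grows at most linearly, there is $m\le C$ with $k_{m+1}\le(1+\delta)k_m$. Let $I$ and $J$ be the rows and columns that are heavy during $[-(m+1)D,0]$. Then $|I|+|J|=k_{m+1}\le C$.

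Consider a row $i$ that is heavy at a time $t\in[-mD,0]$. Let $z$ be the part of $\bar y_t$ contributed by the vectors $y^h_{t'}$ with $t'\ge t-D$. Then $0\le z\le\bar y_t$, and $z$ is supported on $J$. Average the column version of (19) over these times, and bound the payoffs from earlier times by $4\sqrt L$. This gives

$$(A\bar y_t)_i\le(Az)_i+(1-\|z\|_1)\,\Gamma_+\lambda+\delta\sqrt L .$$

Put $s=\|z\|\le\|z\|_1$ and $l=\lambda/\sqrt L\le\ell$. By (18),

$$\frac{(Az)_i}{\sqrt L}\ge\frac{1-\delta}l+\frac{ls^2}2-(1-s)\Gamma_+l-\delta\ge s\theta+(1-s)\theta'.$$

The last step uses $s^2\ge s-(1-s)$ and the fact that $\theta,\theta'$ only increase when $\ell$ is replaced by $l$. Since $\theta'>0$, we have $z\ne0$, and Cauchy–Schwarz gives $\sum_{j\in J}(A_{ij})_+^2\ge\theta^2L$. Summing this bound and its column version over the $k_m$ actions, and using (17),

$$\sum_{i\in I,\,j\in J}\big[(A_{ij})_+^2+(B_{ij})_+^2\big]\ge\theta^2k_mL>(2+2\Gamma_++\delta)(|I|+|J|)L.\tag{20}$$

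It remains to exclude (20). The square root of each summand is the maximum of $u_1A_{ij}+u_2B_{ij}$ over $u\ge0$ with $\|u\|\le1$. These Gaussian variables have variance at most $1+\Gamma_+$. So each summand has a finite exponential moment of every order below $1/(2+2\Gamma_+)$. By Markov's inequality, fixed sets $I,J$ of bounded size satisfy (20) with probability $O(n^{-(1+c)(|I|+|J|)})$. A union bound excludes all such sets. ∎

**Proof of Theorem 3.** By Lemmas 7 and 8, every strategy on a complete trajectory has entries at most $2n^{-\delta}$. The same is then true of the averages. Formula (19) gives $\|Q_t\|_\infty,\|R_t\|_\infty\le n^{-c}$.

On this cube, $Q\mapsto\mathrm{sm}(\lambda Q)$ is $(2\lambda/n)$-Lipschitz in Euclidean norm. Since $\|A\|\le C\sqrt n$, any two complete trajectories satisfy

$$\sup_t\|Q_t-Q_t'\|\le C\sqrt{L/n}\ \sup_t\|R_t-R'_t\|,$$

and the same holds with $Q$ and $R$ exchanged. They are therefore equal.

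Each QRE gives a constant complete trajectory, so the QRE is unique. Every forward trajectory is bounded, and each of its limit points lies on a complete trajectory. Hence it converges to the QRE. ∎

### E.2 Multiplicity

**Lemma 9.** *Fix $c>0$, and let $1\le\lambda_0\le L^3$. Suppose that the cell $(i,j)$ satisfies*
$$\sum_{i'\ne i}e^{\lambda_0(A_{i'j}-A_{ij})}\le n^{-c},\qquad\sum_{j'\ne j}e^{\lambda_0(B_{ij'}-B_{ij})}\le n^{-c}.\tag{21}$$
*Then, for large $n$ and every $\lambda\ge\lambda_0$, Q-learning has an attracting fixed point with $x_i,y_j>1/2$.*

*Proof.* Consider the box on which $\|Q-Ae_j\|_\infty$ and $\|R-B^\top e_i\|_\infty$ are at most $1/\lambda_0$. Let $m=\lambda/\lambda_0\ge1$. On the box, $1-x_i$ and $1-y_j$ are at most $(e^2n^{-c})^m$. Thus the map $\Phi(Q,R)=(Ay,B^\top x)$ sends the box into its interior.

The Jacobian of the softmax has $\ell_\infty\to\ell_1$ norm at most $4(1-x_i)$. So the $\ell_\infty$ Lipschitz constant of $\Phi$ on the box is at most $16\sqrt L\,\lambda_0m(e^2n^{-c})^m$, which is $o(1)$ uniformly in $m$. The fixed point of $\Phi$ therefore attracts the whole box, both under $(1-\alpha)\mathrm{Id}+\alpha\Phi$ and under the flow of $\Phi-\mathrm{Id}$. ∎

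Distinct cells give distinct fixed points, so it suffices to count the cells satisfying (21).

**Proof of Theorem 4.** (a) Here $\ell_*<\sqrt2$. Decreasing $\epsilon$ if needed, assume $\ell:=(1+\epsilon)\ell_*<\sqrt2$. Let $\lambda_0=\ell\sqrt L$, and choose $\theta$ with

$$1/\ell+\ell/2<\theta<\sqrt{2+2\Gamma}.$$

Call a cell a *candidate* if both of its payoffs are at least $\theta\sqrt L$. The number of candidates is binomial with mean $\mu=n^{2-\theta^2/(1+\Gamma)+o(1)}$, which is at least a positive power of $n$. So it is at least $\mu/2$ with high probability.

Conditionally on a cell being a candidate, each sum in (21) has mean at most $n^{1+\ell^2/2-\ell\theta}=n^{-2c}$ for some $c>0$. The expected number of candidates violating (21) is therefore at most $2n^{-c}\mu$. By Markov's inequality, at least $\mu/4$ cells satisfy (21) with high probability.

(b) For $\Gamma=0$, the number of pure Nash equilibria converges in law to Poisson$(1)$ (Rinott and Scarsini 2000). It is thus at least two with probability $1-2/e-o(1)$.

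The gap between the two largest of $n$ independent standard Gaussians, multiplied by $\sqrt{2L}$, converges in law to an exponential variable. Hence the expected number of pure equilibria in which some deviation loses less than $1/L$ tends to zero. Every other pure equilibrium satisfies (21) with $\lambda_0=2L^2$ and $c=1$. ∎
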